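\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\col}{\operatorname{col}}
\newcommand{\phase}{\operatorname{phase}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Global convergence of relaxed Douglas-Rachford\\ for masked Fourier phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval problems are usually solved by algorithms of Douglas-Rachford type, started from a random guess. For complex Fourier-type measurements, however, the recovery guarantees for these algorithms are local. We prove a global guarantee for the relaxed-reflect-reflect (RRR) algorithm. Given $O(\log n)$ randomly masked diffraction patterns of a complex signal of length $n$, RRR with a small fixed step, started from low-amplitude white noise, recovers the signal with high probability in polynomial time. The same holds for $O(n)$ complex Gaussian measurements. No spectral initialization, resampling or regularization is used. The proof treats RRR as a gradient algorithm for an indefinite inner product, and shows that it passes through a bifurcation that selects the signal. The analysis does not cover large steps or unmasked diffraction patterns.
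\end{abstract}

\section{Introduction}

In phase retrieval, one observes the entry-wise magnitudes
\begin{equation}
b=|Ax_\star|,\qquad A\in\CC^{m\times n},
\end{equation}
and seeks the signal $x_\star\in\CC^n$ up to a unimodular factor. In imaging, $A$ is complex and is built from Fourier transforms. The problem amounts to intersecting the column space $\col(A)$ with the torus $\B=\{y\in\CC^m:|y|=b\}$.

Practitioners rely on relatives of the Douglas-Rachford algorithm, such as hybrid input-output~\cite{Fienup}, RAAR~\cite{Luke} and relaxed-reflect-reflect (RRR)~\cite{Elser,Benchmark}, and they start them at random. Most recovery theorems concern convex relaxations or gradient methods instead. Levin and Bendory~\cite{LB} set out to connect the two. They showed that for real data RRR is gradient descent on an explicit objective, deduced local convergence and stability, and showed that no such objective exists for complex data. They noted that convergence is open even when one constraint set is a subspace, and asked for an account of the global behavior of RRR.

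This work proves global convergence from a random start in the complex case, for Fourier measurements with random masks. Section~\ref{sec:models} describes the measurements, and Section~\ref{sec:DR} states the theorem. Section~\ref{sec:grad} derives the main tool: a monotonicity identity for pairs of orbits, valid for every sensing matrix, which takes the place of a decreasing objective. Section~\ref{sec:analysis} explains how RRR finds the signal and states the steps of the proof.

\section{The phase retrieval problem and masked Fourier measurements}\label{sec:models}

Write $y_\star=Ax_\star$. The projectors onto the two constraint sets are
\[
P_A(y)=AA^\dagger y,\qquad P_\B(y)=b\odot\phase(y),
\]
where $\phase(\zeta)=\zeta/|\zeta|$ acts entry-wise and $\phase(0)=0$.

Let $n\ge2$, and let $F\in\CC^{N\times n}$ have unimodular entries and satisfy $F^*F=NI$. The DFT matrix in any dimension, over-sampled or not, is an example. Given masks $d_1,\dots,d_L\in\CC^n$, the \emph{masked Fourier matrix} is obtained by stacking the blocks $F\operatorname{diag}(d_\ell)$, so that $m=NL$. These measurements are also called coded diffraction patterns~\cite{CDP}. We consider three models, in which $C$ is a large and $c$ a small absolute constant.
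\begin{enumerate}
\item \emph{Phase masks.} There are $L\ge C\log n$ masks with i.i.d.\ entries, uniform on the unit circle. A nonzero signal is admissible if $\|x_\star\|_\infty\le c\|x_\star\|_2$.
\item \emph{Gaussian masks.} There are $L\ge C\log n$ masks with i.i.d.\ standard complex Gaussian entries. Every nonzero signal is admissible.
\item \emph{Gaussian matrix.} The matrix $A$ has $m\ge Cn$ rows and i.i.d.\ standard complex Gaussian entries. Every nonzero signal is admissible, and we put $L=m$.
\end{enumerate}
The first model needs some restriction on the signal, because all standard basis vectors produce the same data.

For random masks, the convex program PhaseLift recovers a fixed signal from $O(\log n)$ patterns~\cite{HuangLi}, and benign landscapes were recently obtained for overparameterized formulations~\cite{CJWX}. Wirtinger flow~\cite{WF} and the Gauss-Newton method~\cite{HuangWang} have guarantees with $O(\log^4n)$ and $O(\log^6n)$ masks, respectively; both start from a spectral estimate. For i.i.d.\ Gaussian matrices, random starts have been analyzed for gradient descent~\cite{CCFM} and approximate message passing~\cite{CSX} in the real case, and for alternating projections with order $n^2$ complex measurements~\cite{Waldspurger}.

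\section{Douglas-Rachford and its convergence}\label{sec:DR}

The RRR iterations with step $\beta>0$ are
\begin{equation}\label{eq:RRR}
y_{k+1}=y_k+\beta\big(2P_AP_\B(y_k)-P_A(y_k)-P_\B(y_k)\big).
\end{equation}
The choice $\beta=1$ gives Douglas-Rachford. For masked diffraction patterns, local convergence was proved by Chen and Fannjiang~\cite{ChenFannjiang} for Douglas-Rachford and by Li and Zhou~\cite{LiZhou} for RAAR. Fannjiang and Zhang~\cite{FZ} analyzed the fixed points of related splittings. Global results exist for special geometries, such as a line and a sphere~\cite{Benoist}, and for a damped variant, whose limits are stationary points but need not be solutions~\cite{LiPong}. The regime of small $\beta$ was advocated by Elser~\cite{Elser}, and Krishan Lal~\cite{Lal} studied it under local assumptions. We know of no published theorem that takes~\eqref{eq:RRR} from an uninformed start to the signal in any of the models above.

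We start from white noise of relative amplitude $\lambda$:
\begin{equation}\label{eq:init}
y_0=\lambda\frac{\|b\|_2}{\sqrt m}\,g,
\end{equation}
where $g\in\CC^m$ is a standard complex Gaussian vector, independent of $A$.

\begin{thm}\label{thm:main}
There are absolute constants $C,c>0$ such that, in each of the three models, the following holds with probability at least $1-e^{-cL}$ over $A$. Let $x_\star$ be any admissible signal with no vanishing measurement, let $0<\lambda\le c$, and let $\beta>0$. Then, with probability at least $1-e^{-cL}-Cm\beta/\lambda$ over $g$, the iterates~\eqref{eq:RRR}--\eqref{eq:init} satisfy
\begin{equation}\label{eq:main}
\sum_{k=0}^\infty\ \min_{|\omega|=1}\Big(\|P_A(y_k)-\omega y_\star\|_2^2+\|P_\B(y_k)-\omega y_\star\|_2^2\Big)\le\frac{10}{\beta}\|b\|_2^2.
\end{equation}
In particular, $P_A(y_k)-P_\B(y_k)\to0$, and $A^\dagger y_k\to x_\star$ up to a global phase.
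\end{thm}

A given signal almost surely has no vanishing measurement. Taking $\lambda=c$ and $\beta=cp/(Cm)$, the failure probability is at most $p+2e^{-cL}$, and all but $O(m/(p\varepsilon^2))$ iterates have relative error at most $\varepsilon$. With masks, an iteration costs $2L$ fast Fourier transforms.

\section{RRR as a gradient algorithm in an indefinite metric}\label{sec:grad}

Throughout, $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian inner product. Let $R=2P_A-I$ and
\[
\mathcal L(y)=\sum_ib[i]\,|y[i]|-\tfrac12\|P_A(y)\|_2^2 .
\]
Where $y$ has no zero entry, $\nabla\mathcal L(y)=P_\B(y)-P_A(y)$, so~\eqref{eq:RRR} reads $y_{k+1}=y_k+\beta R\nabla\mathcal L(y_k)$. Since $R^{-1}=R$, this is a gradient step for the indefinite form $\langle\cdot,R\,\cdot\rangle$, in the complex case as well. Up to constants, $\mathcal L$ is Marchesini's saddle-point functional~\cite{Marchesini}. We will use the convexity of its first term to compare orbits.

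We first normalize the problem. Assume that $b$ has no zero entry, put $\gamma=\sqrt m\,y_\star/\|b\|_2$, and give the index $i$ the probability $\mu(i)=|\gamma[i]|^2/m$. From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. Entry-wise division by $y_\star$ is a multiple of an isometry from $\CC^m$ onto $L^2(\mu)$. It maps $\col(A)$ onto a subspace $V$, and $y_\star$ to the constant $1$. Let $V_0$ consist of the elements of $V$ with mean zero. Denote by $P$, $P_0$ and $P_1$ the orthogonal projectors onto $V$, $V_0$ and the constants, and set
\[
R=2P-I,\qquad Q(f)=\langle f,Rf\rangle=2\|Pf\|^2-\|f\|^2 .
\]
With $z_k=y_k/(\lambda y_\star)$, $\sigma_k=\phase(z_k)$ and $h=\beta/\lambda$, the algorithm becomes
\begin{equation}\label{eq:z}
z_{k+1}=z_k+h\,(R\sigma_k-\lambda Pz_k),\qquad z_0=g/\gamma .
\end{equation}
We always assume $\lambda\le1/2$, $h\le1$ and $\|z_0\|\le2$. Since $\lambda Pz_{k+1}=(1-\beta)\lambda Pz_k+\beta P\sigma_k$, it follows that
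\begin{equation}\label{eq:speed}
\lambda\|Pz_k\|\le1,\qquad\|z_{k+1}-z_k\|\le2h .
\end{equation}
For scalars, $s\in\partial|\zeta|$ means that $|s|\le1$ and $\zeta=|\zeta|s$.

\begin{lemma}\label{lem:pair}
If $s\in\partial|\zeta|$ and $s'\in\partial|\zeta'|$, then
\begin{equation}\label{eq:mono}
\langle\zeta-\zeta',s-s'\rangle=(|\zeta|+|\zeta'|)(1-\langle s,s'\rangle)\ge\tfrac12(|\zeta|+|\zeta'|)\,|s-s'|^2 .
\end{equation}
For two orbits of~\eqref{eq:z}, the differences $\delta_k=z_k-z_k'$ and $\eta_k=\sigma_k-\sigma_k'$ satisfy
\begin{equation}\label{eq:pair}
\Big|Q(\delta_K)-Q(\delta_0)-2h\sum_{k<K}\big(\langle\delta_k,\eta_k\rangle-\lambda\|P\delta_k\|^2\big)\Big|\le16Kh^2 .
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows by expanding. For the second, $R(\delta_{k+1}-\delta_k)=h(\eta_k-\lambda P\delta_k)$, so
\[
Q(\delta_{k+1})-Q(\delta_k)=2h\langle\delta_k,\eta_k-\lambda P\delta_k\rangle+Q(\delta_{k+1}-\delta_k).
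\]
By~\eqref{eq:speed}, the last term has modulus at most $16h^2$.
\end{proof}

Thus, up to errors controlled by $\lambda$ and $h$, the indefinite squared distance between two orbits never decreases. Monotonicity with respect to a quadratic cone is a classical tool for differential equations; see~\cite{Sanchez}.

\section{Analysis}\label{sec:analysis}

Let $G$ and $\Gamma$ be independent standard complex Gaussian variables. Let $\nu_\infty$ be the law of $G/\Gamma$, and let $\mu_\infty$ be its law under the weight $|\Gamma|^2$. Both are rotation invariant, and
\begin{equation}\label{eq:laws}
\nu_\infty(|\zeta|>t)=(1+t^2)^{-1},\qquad\mu_\infty(|\zeta|>t)=(1+t^2)^{-2}.
\end{equation}

The following informal picture guides the proof. At first $P\sigma_k\approx0$, so each entry moves toward zero at unit speed in the time $t=kh$, and then stays there. That is, $z_k\approx\Phi^0_t(z_0)$, where
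\[
\Phi_t^0(\zeta)=(|\zeta|-t)_+\phase(\zeta).
\]
Entries with large measurements tend to arrive first. On the set $S$ of entries that have arrived, the time average of $\sigma$ obeys $\sigma\approx2P\sigma$. This is a feedback loop with gain $2P\one_SP$, a matrix of the kind used in spectral initialization~\cite{Null}. Its eigenvalue along the signal is about $2\mu_\infty(|\zeta|\le t)$, which reaches one at $t\approx0.64$. Its other eigenvalues on $V$ are about $2\nu_\infty(|\zeta|\le t)$, which reaches one only at $t=1$. The signal is therefore the first direction to become unstable. (Small random starts are known to imitate spectral methods in gradient descent~\cite{SS}, through a different mechanism.)

Four propositions make this rigorous. Their proofs are in Section~\ref{sec:proofs}.

\paragraph{Regular measurements.}
We use one property of the measurements. Let $\mathcal K$ be the weakly compact class of rotation invariant complex random variables $\Xi$ with $\EE|\Xi|^2=1$ and $\EE|\Xi|^4\le2$. Fix a dense sequence $\theta_1,\theta_2,\dots$ in $\CC^3$.

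\begin{defn}\label{def:reg}
A triple $(A,y_\star,g)$ with $\operatorname{rank}A\ge2$ is \emph{$\epsilon$-regular} if $\big|\|g\|_2^2/m-1\big|\le\epsilon$ and the following holds. For every $u\in\col(A)$ with $u^*y_\star=0$ and $\|u\|_2^2=m$, there is $\Xi\in\mathcal K$, independent of $(G,\Gamma)$, such that the empirical characteristic function of the points $(g[i],\gamma[i],u[i])$ is within $\epsilon$ of the characteristic function of $(G,\Gamma,\Xi)$ at each $\theta_q$ with $q\le1/\epsilon$.
\end{defn}

\begin{prop}\label{prop:reg}
For every $\epsilon>0$, the constants in the three models can be chosen so that, with probability at least $1-e^{-2cL}$ over $(A,g)$, we have $\|A^*A/m-I\|_2\le\epsilon$ and every admissible signal gives an $\epsilon$-regular triple.
\end{prop}

\paragraph{Local convergence.}
A cone of fixed aperture around the signal lies in the basin of attraction, even where $y_k$ is much shorter than $y_\star$.

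\begin{prop}\label{prop:local}
There are absolute constants $\kappa,\epsilon_0>0$ with the following property. Suppose that the triple is $\epsilon_0$-regular, that $\lambda,h\le\epsilon_0$, and that
\begin{equation}\label{eq:capture}
|P_1z_K|\ge1,\qquad\|z_K-P_1z_K\|\le\kappa|P_1z_K| .
\end{equation}
Then $\beta\sum_{k\ge K}\min_{|\omega|=1}\big(\|\lambda Pz_k-\omega\|^2+\|\sigma_k-\omega\|^2\big)\le2$.
\end{prop}

When~\eqref{eq:capture} holds, we say that the orbit is \emph{captured} at step $K$.

\paragraph{A global dichotomy.}
A \emph{regular sequence} is a sequence of $\epsilon_j$-regular triples, of arbitrary dimensions, with parameters $\lambda_j,h_j$, such that $\epsilon_j,\lambda_j,h_j\to0$. We suppress $j$, and $o(1)$ refers to $j\to\infty$. Write $z(t)=z_{\lfloor t/h\rfloor}$ and $\sigma(t)=\sigma_{\lfloor t/h\rfloor}$. A regular sequence \emph{stalls} if
\[
\sup_{0\le t\le1}\|z(t)-\Phi_t^0(z_0)\|\to0 .
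\]
Stalling means that the instability described above is never triggered. It is the only way for RRR to fail.

\begin{prop}\label{prop:dich}
Every regular sequence has a subsequence that either stalls or consists of orbits captured within $(1+4/\kappa)/h$ steps.
\end{prop}

\paragraph{Instability.}
The starting points that stall form a thin set.

\begin{prop}\label{prop:thin}
Suppose that two regular sequences share $A,y_\star,\lambda,h$, and that $z_0-z_0'$ is a constant $\xi=\xi_j\in\CC$. If both stall, then $|\xi|^2=O(h)$.
\end{prop}

Bounding the width of a trapping set by comparing two orbits is an idea from the study of saddle points in smooth optimization~\cite{Jin}. Here the iteration is discontinuous, and~\eqref{eq:pair} replaces the Hessian.

\section{Discussion}

Theorem~\ref{thm:main} shows that the unmodified RRR iteration finds a complex signal from Fourier-type data without being told where to look. The proof is deterministic apart from Proposition~\ref{prop:reg} and one Gaussian coordinate of the starting point. It therefore applies to any measurement model that satisfies Definition~\ref{def:reg}.

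The result has limitations. The step must be of order $1/m$ or smaller, the starting amplitude is at most a small constant, and the data are noiseless. The bound~\eqref{eq:main} concerns the two projections of the iterates and does not give a linear rate. The constants come from a compactness argument and are not explicit. Unmasked diffraction patterns, and the long searches observed near the information-theoretic limit~\cite{Benchmark,LB}, remain outside the analysis.

\section{Proofs}\label{sec:proofs}

In this section, $C$ and $c$ denote positive constants that may change from line to line. Error terms for vectors and operators are measured in norm.

\subsection{Proof of Proposition~\ref{prop:reg}}

Let $\chi(\zeta)=\EE e^{\ii\re(\zeta d)}$, where $d$ is one mask entry, or one entry of $A$ in the third model. For $a\in\CC^n$ put $\chi(a)=\prod_j\chi(a[j])$. This is a $1$-Lipschitz function of $a$.

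\begin{lemma}\label{lem:uniform}
Fix $\rho>0$, $0<\eta<1$ and unimodular numbers $\omega_1,\dots,\omega_m$ with mean $\omega_0$. Put $X(a)=\frac1m\sum_i\omega_ie^{\ii\re(Aa)[i]}$. For suitable $C,c$ depending only on $\rho$ and $\eta$, with probability at least $1-e^{-cL}$,
\[
\|A^*A/m-I\|_2\le\eta\qquad\text{and}\qquad\sup_{\|a\|_2\le\rho}|X(a)-\omega_0\chi(a)|\le\eta .
\]
\end{lemma}
\begin{proof}
With masks, $A^*A/m$ is diagonal with entries $\frac1L\sum_\ell|d_\ell[j]|^2$, so the first bound follows from Bernstein's inequality and a union bound. For a Gaussian matrix it is standard. On this event $X$ is $2$-Lipschitz. For a Gaussian matrix, the second bound then follows from Hoeffding's inequality on a net of size $e^{Cn}$.

With masks, it suffices to bound the deviation by $\eta/2$ for those $a$ in the ball whose entries lie in $\frac{\eta}{10\sqrt n}(\mathbb Z+\ii\mathbb Z)$. Order the entries of such an $a$ by decreasing modulus, and split the indices into consecutive blocks $I_0,\dots,I_p$ of sizes $1,2,4,\dots$, the last possibly incomplete. Then $p\le\log_2n$, and the numbers $\alpha_r=\max_{j\in I_r}|a[j]|$ satisfy $\sum_r2^r\alpha_r^2\le3\rho^2$. Let the label $H_r$ record $I_0,\dots,I_r$ and the entries of $a$ on these blocks. It takes at most $n^{C2^r}$ values.

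We apply Marton's transportation argument~\cite{Marton} one block at a time. Talagrand's inequality~\cite{Talagrand} states that a law with relative entropy $\mathsf E$ with respect to a standard Gaussian measure can be coupled with that measure at mean squared distance at most $2\mathsf E$. Both mask distributions are entry-wise Lipschitz images of Gaussian measures, so they satisfy the same inequality with $C\mathsf E$.

Suppose that some grid vector violates the bound with probability at least $e^{-cL}$. Draw the masks $d$ conditionally on this event, and let $a$ be the first violating vector in a fixed order. Let $q_r$ be the conditional probability of the observed label $H_r$. Given $H_r$, the relative entropy of $d$ with respect to the original product law is
\[
\mathsf E_r\le cL+\log(1/q_r)\le cL+C2^r\log n+Y_r,
\]
where $Y_r\ge0$ and $\PP(Y_r>t)\le e^{-t}$, by the bound on the number of labels. Hence $\EE\sum_r\alpha_r^2\mathsf E_r\le C(cL+\log n)$.

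Construct new masks $d'$ as follows. Given $H_r$ and the entries of $d$ on earlier blocks, couple the entries of $d$ on $I_r$ optimally with entries of $d'$ that have the product law, using fresh auxiliary randomness. By the chain rule for entropy, the mean squared distance on $I_r$, given $H_r$, is at most $C\mathsf E_r$. Let $X'$ denote $X$ with the masks $d'$. Since $F^*F=NI$,
\begin{equation}\label{eq:transport}
\EE|X(a)-X'(a)|^2\le\frac1L\EE\sum_{\ell,j}|a[j]|^2\,|d_\ell[j]-d'_\ell[j]|^2\le C\Big(c+\frac{\log n}L\Big).
\end{equation}

Let $\mathcal G_r$ be generated by $H_r$ and the entries of $d$ and $d'$ on earlier blocks. Those entries of $d'$ depend only on $H_{r-1}$, the corresponding entries of $d$, and auxiliary randomness. So, given $\mathcal G_r$, the entries of $d'$ on $I_r$ still have the product law. Let $a_r$ be the restriction of $a$ to $I_r$, and put $X_r=X'(a_0+\dots+a_r)$ and $X_{-1}=\omega_0$. By rotation invariance, $\EE[X_r\mid\mathcal G_r]=\chi(a_r)X_{r-1}$. Moreover, $X_r-X_{r-1}$ is an average of $L$ conditionally independent terms, one per mask, each with second moment at most $\|a_r\|_2^2$. As $|\chi|\le1$, telescoping gives
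\[
\EE|X'(a)-\omega_0\chi(a)|\le\sum_r\EE|X_r-\chi(a_r)X_{r-1}|\le\sum_r\frac{\EE\|a_r\|_2}{\sqrt L}\le\rho\sqrt{\frac{p+1}L}.
\]
For small $c$ and large $L/\log n$, this and~\eqref{eq:transport} give $\EE|X(a)-\omega_0\chi(a)|<\eta/2$, contradicting the choice of $a$.
\end{proof}

Normalize $\|x_\star\|_2=1$, and let $u$ be as in Definition~\ref{def:reg}. The first bound of the lemma provides a unit vector $f$ with $f^*x_\star=0$ and $\|u-Af\|_2+\|\gamma-Ax_\star\|_2\le C\eta\sqrt m$. Let $\Xi=\sum_jf[j]\tilde d_j$, with i.i.d.\ entries $\tilde d_j$ from the model. Then $\Xi\in\mathcal K$, because $\EE|\tilde d_j|^4\le2$.

For each of the finitely many test points $(\theta',\theta'',\theta''')$, condition on $g$ and apply the lemma with $\omega_i=e^{\ii\re(\theta'g[i])}$. Outside an event of probability $e^{-cm}$, we have $|\omega_0-e^{-|\theta'|^2/4}|\le\eta$ and $|\|g\|_2^2/m-1|\le\eta$. It remains to compare
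\[
\chi(\theta''x_\star+\theta'''f)\qquad\text{with}\qquad e^{-|\theta''|^2/4}\chi(\theta'''f).
\]
In the Gaussian models they are equal. For phase masks, let $\alpha=\|x_\star\|_\infty$ and $I=\{j:|f[j]|^2>\alpha\}$. Since $|I|\le1/\alpha$, the restriction of $x_\star$ to $I$ has norm at most $\sqrt\alpha$, and deleting it costs $O(\sqrt\alpha)$. Outside $I$, all entries are $O(\sqrt\alpha)$, the inner product of $x_\star$ and $f$ is $O(\sqrt\alpha)$, and $\log\chi(\zeta)=-|\zeta|^2/4+O(|\zeta|^4)$. So the two quantities differ by $O(\sqrt\alpha)$. Taking $\eta$ and $\alpha$ small completes the proof.

\subsection{Consequences of regularity}

\begin{lemma}\label{lem:reg}
Let $\psi:\CC\to\CC$ be continuous almost everywhere. Along a regular sequence:
\begin{enumerate}
\item if $|\psi(\zeta)|\le C(1+|\zeta|)$, then $P[\psi(z_0)]=\int\psi\,d\mu_\infty+o(1)$;
\item if $\psi$ is bounded, then multiplication by $\psi(z_0)$ satisfies
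\[
P\psi(z_0)P=\Big(\int\psi\,d\mu_\infty\Big)P_1+\Big(\int\psi\,d\nu_\infty\Big)P_0+o(1);
\]
\item $\|\im f\|^2=\frac12+o(1)$ uniformly over unit $f\in V_0$, and if $\psi$ is bounded and radial, then uniformly over unit $f\in V$,
\[
\int\psi(z_0)\,|\im(\bar\sigma_0f)|^2d\mu=\frac12\int\psi(z_0)|f|^2d\mu+o(1);
\]
\item if $\mu(B)\to0$, then $\|\one_BP\|\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take any unit vectors $f\in V_0$ and put $u=\gamma f$. Every subsequence has a further subsequence along which the empirical law of $(g,\gamma,u)$ converges weakly to that of $(G,\Gamma,\Xi)$, for some $\Xi\in\mathcal K$. The second moments converge as well. Hence the squares are uniformly integrable, and averages of almost everywhere continuous functions of quadratic growth converge. As $\EE\Xi=\EE\Xi^2=0$, the integrals of $\psi(z_0)$ against
\[
d\mu,\qquad f\,d\mu,\qquad|f|^2d\mu,\qquad f^2d\mu
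\]
tend to $\int\psi\,d\mu_\infty$, $0$, $\int\psi\,d\nu_\infty$ and $0$. The first two limits allow linear growth of $\psi$. This proves (1) and (2). It also proves (3), since $2|\im\zeta|^2=|\zeta|^2-\re\zeta^2$ and $\mu_\infty$ is rotation invariant. Finally, $\mu(B)\to0$ forces $|B|/m\to0$, because $\Gamma$ has no atom at zero. Then (4) follows from the uniform integrability of $|u|^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

By Lemma~\ref{lem:reg}, arguing by contradiction, we can choose $\epsilon_0\le\kappa\le10^{-4}$ so that every $\epsilon_0$-regular triple satisfies
\begin{equation}\label{eq:gap}
\|\im f\|\le0.71,\qquad\|\one_Bf\|\le0.01\qquad\text{for unit }f\in V_0\text{ and }\mu(B)\le\kappa .
\end{equation}
Put $v_k=\lambda z_k$, $a_k=P_1v_k$ and $\vartheta_k=\|v_k-a_k\|^2/|a_k|^2$. By~\eqref{eq:speed}, $|a_k|\le1$. We show by induction that $\vartheta_k\le\kappa^2$ and $|a_k|\ge\lambda/2$ for $k\ge K$.

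Consider one step, drop the index, and rotate the global phase so that $a>0$. The induction hypothesis gives $\beta\le2\kappa a$. Put
\[
e=\sigma-1,\qquad D=\langle v-a,e\rangle/a,\qquad q=\|P_0v\| .
\]
By~\eqref{eq:mono}, $\|e\|^2\le2D$ and $1-\re P_1\sigma\le D$. The set $B=\{|v-a|>\sqrt\kappa\,a\}$ has measure at most $\kappa$. Outside $B$ we have $|\re e|=|e|^2/2\le0.01|e|$, and~\eqref{eq:mono} gives $\|\one_{B^c}e\|^2\le D/0.99$. Therefore, by~\eqref{eq:gap},
\[
\|P_0e\|\le0.72\sqrt{D/0.99}+0.01\sqrt{2D}\le\tfrac34\sqrt D .
\]
The next iterate satisfies $a^+=a+\beta(P_1\sigma-a)$ and $v^+-a^+=v-a+\beta\big(R(e-P_1e)-P_0v\big)$. Since $R(v-a)=2P_0v-(v-a)$ has mean zero,
\begin{align*}
\|v^+-a^+\|^2&\le\vartheta a^2+2\beta\big(\tfrac32q\sqrt D-aD-q^2\big)+\beta^2(4D+2q^2),\\
|a^+|^2&\ge a^2+2\beta a(1-a-D).
\end{align*}
Use $\vartheta a^2\ge q^2$ and $2q\sqrt D\le aD+q^2/a$ to obtain
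\[
\|v^+-a^+\|^2-\vartheta|a^+|^2\le\beta\big(-\tfrac12+2\kappa^2+8\kappa\big)(aD+q^2/a)\le-\tfrac\beta4(aD+q^2/a).
\]
As $|a^+-a|\le4\kappa a$, we conclude that
\begin{equation}\label{eq:lyap}
\vartheta^+\le\vartheta-\tfrac\beta8(D/a+q^2),\qquad|a^+|\ge a+\beta(1-a-D).
\end{equation}
Summing the first inequality gives $\beta\sum_k(D_k/|a_k|+q_k^2)\le8\kappa^2$. The second implies $|a^+|\ge a(1-\beta D/a)$, so $|a_k|\ge(1-8\kappa^2)|a_K|\ge\lambda/2$. This closes the induction.

Summing the second inequality in~\eqref{eq:lyap} gives $\beta\sum_k(1-|a_k|)\le1+8\kappa^2$. With $\omega=\phase(a_k)$, the $k$th term in the proposition is at most $q_k^2+(1-|a_k|)+2D_k$, and the result follows.

\subsection{Proof of Proposition~\ref{prop:dich}}

We compare the orbit with a flow in the complex plane. The comparison rests on a short-time stability estimate.

\begin{lemma}\label{lem:stab}
Let $\Pi$ be an orthogonal projector in $L^2$ of a probability space, and suppose that $\|\Pi\one_S\|^2\le\vartheta<1/2$. On a time interval $[T,T+\tau]$, let $\sigma\in\partial|z|$ and $\hat\sigma\in\partial|\hat z|$ almost everywhere, with $|\hat z|\ge\rho>0$ outside $S$. Put $J(t)=\int_T^t(\sigma-\hat\sigma)$, and assume that throughout the interval
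\[
\|z-\hat z-(2\Pi-I)J\|\le\epsilon\le1 .
\]
If $\tau$ is small enough in terms of $\vartheta$ and $\rho$, then $\|z-\hat z\|\le C_\vartheta\sqrt\epsilon$ throughout the interval.
\end{lemma}
\begin{proof}
Let $D(t)=\int_T^t\langle z-\hat z,\sigma-\hat\sigma\rangle$. By~\eqref{eq:mono}, $\|\one_{S^c}J\|^2\le2\tau D/\rho$. Also, $\|\Pi J\|\le\sqrt\vartheta\|J\|+\|\one_{S^c}J\|$. Integrating the derivative of $\langle J,(2\Pi-I)J\rangle$, we get
\[
2D-4\tau\epsilon\le2\|\Pi J\|^2-\|J\|^2\le-c_\vartheta\|J\|^2+C_\vartheta\tau D/\rho .
\]
For small $\tau$, the last term is at most $2D$. Hence $\|J\|^2\le C_\vartheta\epsilon$.
\end{proof}

Let $W:[0,\infty)\to\CC$ be $2$-Lipschitz, with $W(0)=0$ and derivative $w$. By the theory of subgradient flows~\cite[Chapter~III]{Brezis}, for each $\zeta\in\CC$ there is a unique Lipschitz solution of
\begin{equation}\label{eq:flow}
\dot\Phi_t=w(t)-s_t,\qquad s_t\in\partial|\Phi_t|,\qquad\Phi_0=\zeta .
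\end{equation}
It is $1$-Lipschitz in $\zeta$ and $3$-Lipschitz in $t$. For $W=0$ it is $\Phi^0_t$. We call $W$ \emph{self-consistent} on $[0,T]$ if $W(t)=2\int\Phi_t\,d\mu_\infty$ there.

\begin{lemma}\label{lem:flow}
Suppose that $W$ is self-consistent and not identically zero on $[0,T]$. Let $[0,t_*]$ be the largest initial interval on which $W=0$. Then $|W(T)|\ge T-t_*$ and $\nu_\infty(\Phi_T=0)<1/2$.
\end{lemma}
\begin{proof}
Work in $L^2(\mu_\infty)$. Let $\Pi$ project onto the constants, and put $Q_\infty(f)=2\|\Pi f\|^2-\|f\|^2$. Self-consistency gives $w=2\Pi s$, that is, $\dot\Phi=(2\Pi-I)s$. Any two solutions of this equation satisfy
\begin{equation}\label{eq:pairflow}
\tfrac{d}{dt}Q_\infty(\Phi-\Phi')=2\langle\Phi-\Phi',s-s'\rangle\ge0 .
\end{equation}
For self-consistent $W$ and $W'$, we claim that
\begin{equation}\label{eq:rigid}
Q_\infty(\Phi_t-\Phi'_t)\le0\quad\Longrightarrow\quad W=W'\text{ on }[0,t].
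\end{equation}
Indeed, the right side of~\eqref{eq:pairflow} then vanishes on $[0,t]$. For $|\zeta|>3t$ neither solution meets zero, so by~\eqref{eq:mono} and continuity their phases agree. Thus $W-W'=\Phi(\zeta)-\Phi'(\zeta)$ is a real multiple of $\phase(\Phi(\zeta))$. Letting $\zeta\to\infty$ along the real and imaginary axes proves~\eqref{eq:rigid}.

Let $\Delta=\{|\zeta|\le t_*\}$. If $\mu_\infty(\Delta)<1/2$, then Lemma~\ref{lem:stab}, with $\epsilon=0$ and a slightly larger disc $S$, shows that $\Phi=\Phi^0$ beyond $t_*$. This contradicts the definition of $t_*$. Hence $\mu_\infty(\Delta)\ge1/2$, and in particular $t_*>0$.

Rotations and reflections of the plane preserve self-consistency. Let $W'$ be the reflection of $W$ in a line through $0$ and $W(T)$. Then $\Pi(\Phi_T-\Phi_T')=0$, so $W=W'$ by~\eqref{eq:rigid}. After a rotation, $W$ is therefore real on $[0,T]$.

For $t>t_*$, the function $\Phi_t$ takes the single real value $\Phi_t(0)$ on $\Delta$. If this value were zero, $\Phi_t-\Phi^0_t$ would be supported on a set of measure at most $1/2$. Cauchy-Schwarz would give $Q_\infty(\Phi_t-\Phi_t^0)\le0$, contradicting~\eqref{eq:rigid}. After a change of sign, $\Phi_t(0)>0$ on $(t_*,T]$. On this interval $s=1$ on $\Delta$, so $w=2\Pi s\ge0$. Moreover $p(t):=\mu_\infty(\Phi_t=0)<1/2$, since $\Phi_t$ vanishes neither on $\Delta$ nor at large $\zeta$.

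Apply~\eqref{eq:pairflow} to $\Phi$ and a time shift of $\Phi$, and let the shift tend to zero. This shows that $Q_\infty(\dot\Phi_t)=Q_\infty(s_t)$ is nondecreasing outside a null set of times. Almost everywhere, $s=w$ where $\Phi=0$, and $|s|=1$ elsewhere. Hence
\[
Q_\infty(s_t)+\tfrac12=\big(\tfrac12-p(t)\big)\big(w(t)^2-1\big).
\]
As $t\uparrow t_*$, the right side tends to $\mu_\infty(\Delta)-1/2\ge0$. So $w\ge1$ almost everywhere on $(t_*,T)$, which proves the first claim. It also shows that $\re\Phi_t(\zeta)$ is nondecreasing after $t_*$. Thus the zero set of $\Phi_T$ lies in $\{\re\zeta\le0\}\setminus\Delta$, which has $\nu_\infty$-measure less than $1/2$.
\end{proof}

We now prove the proposition. Pass to a subsequence along which $2\int_0^tP_1\sigma$ converges locally uniformly to a $2$-Lipschitz function $W$. Let $\Phi$ solve~\eqref{eq:flow}, and put $\hat z(t)=\Phi_t(z_0)$ and $\hat\sigma(t)=s_t(z_0)$. By Lemma~\ref{lem:reg}(1),
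\begin{equation}\label{eq:hat}
P\int_0^t\hat\sigma=P\big[z_0+W(t)-\Phi_t(z_0)\big]=W(t)-\int\Phi_t\,d\mu_\infty+o(1).
\end{equation}
The convergence is locally uniform, since the terms are uniformly Lipschitz in $t$. In particular $P_0\int_0^t\hat\sigma\to0$. Summing~\eqref{eq:z} and using $\lambda,h\to0$, we obtain, locally uniformly,
\begin{equation}\label{eq:compare}
z(t)-\hat z(t)=(2P_0-I)\int_0^t(\sigma-\hat\sigma)+o(1).
\end{equation}

Let $T^*$ be the supremum of those $T\ge0$ for which $z-\hat z\to0$ uniformly on $[0,T]$. If $T^*$ is finite, it is attained, by~\eqref{eq:speed}. On such an interval $\int_0^t(\sigma-\hat\sigma)\to0$ by~\eqref{eq:compare}, so~\eqref{eq:hat} shows that $W$ is self-consistent.

Suppose that $T^*<\infty$ and $\nu_\infty(\Phi_{T^*}=0)<1/2$. For small $\rho$, the indicator of $\{|\Phi_{T^*}|\le2\rho\}$ has a bounded continuous majorant with $\nu_\infty$-integral less than $1/2$. By Lemma~\ref{lem:reg}(2), the set $S=\{|\hat z(T^*)|\le2\rho\}$ satisfies $\limsup\|P_0\one_S\|^2<1/2$. Lemma~\ref{lem:stab}, with $\Pi=P_0$ and $\epsilon=o(1)$, extends the convergence beyond $T^*$, a contradiction.

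By Lemma~\ref{lem:flow} and~\eqref{eq:laws}, $T^*$ can therefore be finite only if $W=0$ on $[0,T^*]$ and $T^*\ge1$. So if $W=0$ on $[0,1]$, the subsequence stalls. Otherwise $T^*=\infty$ and $t_*<1$. At $T=1+4/\kappa$, Lemma~\ref{lem:flow} then gives $|P_1z(T)|\ge2/\kappa-o(1)$. A $1$-Lipschitz map does not increase variance, so
\[
\|z(T)-P_1z(T)\|\le\|z_0\|+o(1)=1+o(1).
\]
Thus~\eqref{eq:capture} holds for all large $j$.

\subsection{Proof of Proposition~\ref{prop:thin}}

We examine the orbits near time $2/3$. Let $S=\{|z_0|\le2/3\}$ and $\hat z(t)=\Phi^0_t(z_0)$. By~\eqref{eq:laws} and Lemma~\ref{lem:reg}(2),
\begin{equation}\label{eq:spectrum}
P\one_{S^c}P=\tfrac{81}{169}P_1+\tfrac9{13}P_0+o(1),\qquad2P\one_SP-P=\tfrac7{169}P_1-\tfrac5{13}P_0+o(1).
\end{equation}
Stalling says only that the entries in $S$ are $o(1)$ at this time, and $\xi$ may be far smaller. We first show that most of them are at most $\sqrt h$.

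\begin{lemma}\label{lem:stick}
For a stalling sequence, there are sets $\mathcal N$ of $o(1/h)$ steps such that, whenever $K\notin\mathcal N$ and $Kh\to2/3$, we have $\mu\big(S\cap\{|z_K|>\sqrt h\}\big)\to0$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pair} to the orbit and its shift by $l$ steps. Their difference has norm at most $2lh$, so
\begin{equation}\label{eq:shift}
h\sum_{k\le1/h}\int(|z_k|+|z_{k+l}|)\,|\sigma_k-\sigma_{k+l}|^2d\mu\le C\big((lh)^2+h\big).
\end{equation}
By Lemma~\ref{lem:reg}(1), $P\hat z(t)\to0$ uniformly on $[0,1]$. Choose a power of two $l_0$ such that $\tau_0=l_0h$ tends to zero, $\tau_0\ge\sqrt h$, and
\begin{equation}\label{eq:slow}
\sup_{t\le1}\big(\|z(t)-\hat z(t)\|+\|P\hat z(t)\|\big)=o(\tau_0).
\end{equation}
Let $l$ range over the powers of two with $\tau=lh\in[\sqrt h/2,\tau_0]$, and define
\[
Y_l(K)=\sum_{a\in\{K,K+l,K+2l\}}\ \frac1l\sum_{k=K}^{K+2l-1}\int|z_a|\,|\sigma_a-\sigma_k|^2d\mu .
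\]
By~\eqref{eq:shift}, $h\sum_{K\le3/(4h)}Y_l(K)\le C\tau^2$. Let $\mathcal N$ consist of those $K\le3/(4h)$ for which $Y_l(K)>\tau^{3/2}$ for some $l$. Summing Markov's inequality over $l$ gives $h|\mathcal N|\le C\sqrt{\tau_0}$.

Fix $K$ as in the statement. Let $s_l$ be the average of $\sigma_K,\dots,\sigma_{K+l-1}$. By~\eqref{eq:z},
\begin{equation}\label{eq:average}
Rs_l=(z_{K+l}-z_K)/\tau+\lambda Pz_K+O(\tau).
\end{equation}
Let $E_l$ be the set where $|z_K|$, $|z_{K+l}|$ and $|z_{K+2l}|$ are all at most $\tau^{7/6}$, and put $\Delta_l=s_l-s_{2l}$. At an index outside $E_l$, one of these three steps, say $a$, has $|z_a|>\tau^{7/6}$ and hence $|\sigma_a|=1$. There,
\[
|\Delta_l|+(1-|s_{2l}|)\le\frac2l\sum_{k=K}^{K+2l-1}|\sigma_a-\sigma_k| .
\]
Using $Y_l(K)\le\tau^{3/2}$ outside $E_l$ and~\eqref{eq:average} on $E_l$, we get
\begin{equation}\label{eq:scales}
\|\one_{E_l^c}\Delta_l\|+\|\one_{E_l^c}(1-|s_{2l}|)\|+\|\one_{E_l}R\Delta_l\|\le C\tau^{1/6}.
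\end{equation}
In particular, $\Delta_l=2\one_{E_l}P\Delta_l+O(\tau^{1/6})$. By~\eqref{eq:spectrum} and Lemma~\ref{lem:reg}(4), there is a constant $\alpha_0>0$ such that, for large $j$, the operator $2P\one_EP-P$ has a uniformly bounded inverse on $V$ whenever $\mu(E\triangle S)\le\alpha_0$. Consequently,
\begin{equation}\label{eq:step}
\mu(E_l\triangle S)\le\alpha_0\quad\Longrightarrow\quad\|\Delta_l\|\le C\tau^{1/6}.
\end{equation}

We verify the hypothesis of~\eqref{eq:step} by downward induction on $l$. Stalling gives $\mu(E_l\setminus S)\le\mu(S^c\cap\{|z_K|\le\tau_0\})=o(1)$, and~\eqref{eq:scales} gives
\[
\mu(S\setminus E_l)^{1/2}\le\|\one_Ss_{2l}\|+C\tau^{1/6}.
\]
At the largest scale,~\eqref{eq:slow} and~\eqref{eq:average} show that
\[
s_{2l_0}=\big(\hat z(Kh)-\hat z(Kh+2\tau_0)\big)/(2\tau_0)+o(1).
\]
The quotient is bounded by one and vanishes where $|z_0|\le Kh$, so $\|\one_Ss_{2l_0}\|=o(1)$. If~\eqref{eq:step} applies at all scales larger than $l$, then summing a geometric series gives $\|\one_Ss_{2l}\|\le\|\one_Ss_{2l_0}\|+C\tau_0^{1/6}$. Hence $\mu(E_l\triangle S)=o(1)$, with a bound independent of $l$, and the induction continues. At the smallest scale $\tau\le\sqrt h$, so $|z_K|\le\sqrt h$ on $E_l$.
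\end{proof}

Suppose that the proposition fails, and pass to a subsequence with $h=o(|\xi|^2)$. By Lemma~\ref{lem:reg}(1), $\xi\to0$, so $\mu(S\triangle\{|z_0'|\le2/3\})\to0$. Choose $K$ outside the exceptional sets of both orbits, with $Kh\le2/3$ and $Kh\to2/3$. With $\delta_k,\eta_k$ as in Lemma~\ref{lem:pair}, put
\[
J_k=h\sum_{r<k}\eta_r,\qquad D=h\sum_{k<K}\langle\delta_k,\eta_k\rangle,\qquad\Lambda^2=h\sum_{k<K}\|P\delta_k\|^2,
\]
and $M^2=|\xi|^2+D+\|\delta_K\|^2$. We will reach the contradiction $M=o(M)$. By~\eqref{eq:z}, the vector
\[
\Omega_k:=\delta_k+J_k=\xi+2PJ_k-\lambda h\sum_{r<k}P\delta_r
\]
lies in $V$, and for $k\le K$,
\begin{equation}\label{eq:omega}
2P\delta_k=\Omega_k+\xi+O(\lambda\Lambda).
\end{equation}

\paragraph{Entries that stay away from zero.}
Let $e_k=z_k-\hat z(kh)$. Then $\|e_{k+1}-e_k\|\le3h$, and
\[
\max_{k\le K}|e_k|^2\le|e_0|^2+\sum_{k<K}(|e_k|+|e_{k+1}|)\,|e_{k+1}-e_k| .
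\]
By stalling, the integral of the right side tends to zero. The same holds with $z_k'$ in place of $z_k$. For $\alpha>0$, let $U$ be the set where $|z_0|\ge2/3+\alpha$ and both orbits stay within $\alpha^2$ of $\hat z(kh)$ for all $k\le K$. Put
\[
\varphi(\zeta)=\log\frac{|\zeta|}{|\zeta|-2/3}\qquad(|\zeta|>2/3).
\]
Let $\alpha\to0$ so slowly that $\mu(U\triangle S^c)\to0$ and parts (2) and (3) of Lemma~\ref{lem:reg} still hold for $\psi=\varphi\one_{\{|\zeta|\ge2/3+\alpha\}}$.

On $U$, both $|z_k|$ and $|z_k'|$ are at least $(1-\alpha)(|z_0|-kh)$, and both phases are within $2\alpha$ of $\sigma_0$. Since $\eta_k$ is perpendicular to $\sigma_k+\sigma_k'$ there, we have, entry-wise on $U$,
\begin{equation}\label{eq:tangent}
|\re(\bar\sigma_0\eta_k)|\le2\alpha|\eta_k|,\qquad\re(\bar\delta_k\eta_k)\ge(1-\alpha)(|z_0|-kh)|\eta_k|^2 .
\end{equation}

\paragraph{A lower bound on $Q(\delta_K)$.}
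Let $U'=U\cap\{1\le|z_0|\le2\}$. By~\eqref{eq:tangent}, both $h\sum_{k<K}\|\one_{U'}\eta_k\|^2$ and $\|\one_{U'}J_k\|^2$ are at most $4D$. The identity $\delta_k=|z_k|\eta_k+(|z_k|-|z_k'|)\sigma_k'$ gives $|\im(\bar\sigma_0\delta_k)|\le3|\eta_k|+2\alpha|\delta_k|$ on $U'$. By parts (2)--(4) of Lemma~\ref{lem:reg},
\[
c\|\Omega_k\|\le\|\one_{U'}\im(\bar\sigma_0\Omega_k)\|\le3\|\one_{U'}\eta_k\|+2\alpha\|\Omega_k\|+2\|\one_{U'}J_k\| .
\]
Thus $h\sum_{k<K}\|\Omega_k\|^2\le CD$. Then~\eqref{eq:omega} gives $\Lambda\le C(M+\lambda\Lambda)$, so $\Lambda=O(M)$. Writing $\delta=\delta_K$, identity~\eqref{eq:pair} becomes
\begin{equation}\label{eq:lower}
Q(\delta)=|\xi|^2+2D+o(M^2).
\end{equation}

\paragraph{An upper bound on $Q(\delta_K)$.}
By Lemma~\ref{lem:stick}, $|\delta|\le2\sqrt h=o(M)$ outside $U$, except on a set of measure $o(1)$. Hence $P\delta=P\one_U\delta+o(M)$, by Lemma~\ref{lem:reg}(4). Also $P\one_UP=P\one_{S^c}P+o(1)$. Take $v=\frac{169}{81}P_1\delta+\frac{13}9P_0\delta$ in the inequality $\|\delta\|^2\ge2\langle\delta,\one_Uv\rangle-\|\one_Uv\|^2$. By~\eqref{eq:spectrum}, this yields
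\begin{equation}\label{eq:upper}
Q(\delta)\le-\tfrac7{81}\|P_1\delta\|^2+\tfrac59\|P_0\delta\|^2+o(M^2).
\end{equation}
Next,~\eqref{eq:spectrum} and~\eqref{eq:omega} give
\[
P_0\delta=P_0\one_U(\Omega_K-J_K)+o(M)=\tfrac{18}{13}P_0\delta-P_0\one_UJ_K+o(M),
\]
so that
\begin{equation}\label{eq:P0}
P_0\delta=\tfrac{13}5P_0\one_UJ_K+o(M).
\end{equation}
On $U$ we have $h\sum_{k<K}(|z_0|-kh)^{-1}\le\varphi(z_0)$. For unit $f\in V_0$, Cauchy-Schwarz,~\eqref{eq:tangent} and Lemma~\ref{lem:reg} therefore give
\[
\langle f,\one_UJ_K\rangle^2\le\frac D{1-\alpha}\int_U\varphi(z_0)\big(|\im(\bar\sigma_0f)|+2\alpha|f|\big)^2d\mu\le D\Big(\frac12\int_{|\zeta|>2/3}\varphi\,d\nu_\infty+o(1)\Big).
\]
With $t=2/3$, integration by parts and~\eqref{eq:laws} show that
\[
\int_{|\zeta|>t}\varphi\,d\nu_\infty=\frac t{1+t^2}\int_t^\infty\frac{r+t}{r(1+r^2)}\,dr\le\frac{12}{13}\arctan\frac32<\frac{12}{13}.
\]
Hence $\|P_0\one_UJ_K\|^2\le\frac6{13}D$ for large $j$, and by~\eqref{eq:P0},
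\begin{equation}\label{eq:margin}
\tfrac59\|P_0\delta\|^2\le\tfrac{26}{15}D+o(M^2).
\end{equation}

Combining~\eqref{eq:lower},~\eqref{eq:upper} and~\eqref{eq:margin}, we find
\[
|\xi|^2+\tfrac4{15}D+\tfrac7{81}\|P_1\delta\|^2=o(M^2).
\]
Then $P_0\delta=o(M)$ by~\eqref{eq:margin}, and $\|\delta\|^2=2\|P\delta\|^2-Q(\delta)=o(M^2)$ by~\eqref{eq:lower}. So $M=o(M)$, which is impossible because $M\ge|\xi|>0$.

\subsection{Proof of Theorem~\ref{thm:main}}

There is an absolute constant $0<\epsilon\le\epsilon_0$ with the following property. Suppose that $\lambda,h\le\epsilon$, that $(A,y_\star,g)$ and $(A,y_\star,g')$ are $\epsilon$-regular with $g-g'=\xi\gamma$, and that neither orbit is captured within $1/(\epsilon h)$ steps. Then
\begin{equation}\label{eq:width}
|\xi|^2\le h/\epsilon .
\end{equation}
Indeed, counterexamples for $\epsilon=1/j$ would form two regular sequences with $|\xi|^2/h\to\infty$. By Proposition~\ref{prop:dich}, applied twice, both would stall along a common subsequence, contradicting Proposition~\ref{prop:thin}.

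Apply Proposition~\ref{prop:reg} with this $\epsilon$. By Markov's inequality, outside a set of matrices of probability $e^{-cL}$, its conclusion holds with probability at least $1-e^{-cL}$ over $g$. Fix such a matrix, which has full column rank. Fix also a signal as in the theorem and $\lambda\le\epsilon$. We take $C\ge1/\epsilon$, so the theorem is vacuous unless $h\le\epsilon$.

Write $g=g_\perp+\zeta\gamma$ with $\gamma^*g_\perp=0$. The coefficient $\zeta$ is complex Gaussian with variance $1/m$ and is independent of $g_\perp$, so its conditional density is at most $m/\pi$. Given $g_\perp$, consider the values of $\zeta$ for which the triple is $\epsilon$-regular but the orbit is not captured within $1/(\epsilon h)$ steps. By~\eqref{eq:width}, they lie in a disc of radius $\sqrt{h/\epsilon}$. Their probability is at most $mh/\epsilon\le Cm\beta/\lambda$.

In the remaining event, the triple is regular and the orbit is captured at a step $K\le1/(\epsilon h)\le1/\beta$. By~\eqref{eq:speed}, each of the first $K$ terms of~\eqref{eq:main} is at most $8\|b\|_2^2$. By Proposition~\ref{prop:local}, the other terms sum to at most $2\|b\|_2^2/\beta$. This proves~\eqref{eq:main}.

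\end{document}
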